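\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A short proof for a chemo-repulsion model]{On a bi-dimensional chemo-repulsion model with quadratic production: a short proof of global strong solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Chemo-repulsion, nonlinear production, strong solutions, bilinear control.}
\subjclass[2020]{35K51; 35Q92; 49J20; 49K20}

\begin{abstract}
We consider the chemo-repulsion system
$$
\left\{
\begin{array}{rcl}
\partial_tu-\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\Delta v+v&=&u^p+fv\,1_{\Omega_c},
\end{array}
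\right.
$$
with Neumann conditions in a bounded planar domain of class $C^{2,1}$ and a control $f\in L^q$, $2<q<\infty$. For $p=2$, Guill\'en-Gonz\'alez, Mallea-Zepeda and Villamizar-Roa proved that nonnegative initial data in the natural trace spaces generate a unique global strong solution, bounded in terms of the norms of the data. We give a shorter proof, which uses no compactness and no separate uniqueness estimate. One contraction gives existence and uniqueness, and one energy identity controls the full $H^1$-norm of $v$. The same contraction solves the linearized and adjoint systems of the associated optimal control problem. Finally, we extend the argument to $1<p<2$.
\end{abstract}

\maketitle

\section{Introduction}

In several models of chemotaxis, cells release the chemical signal at a rate which is not proportional to their density \cite{HP}. We consider such a model in the repulsive case, where the cells move away from the signal. Given a bounded domain $\Omega\subset\mathbb R^2$ and $0<T<\infty$, the cell density $u\ge0$ and the chemical concentration $v\ge0$ satisfy, in $Q:=(0,T)\times\Omega$,
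\begin{equation}\label{eq1}
\left\{
\begin{array}{rcl}
\partial_tu-\Delta u&=&\nabla\cdot(u\nabla v),\\
\partial_tv-\Delta v+v&=&u^p+fv\,1_{\Omega_c}.
\end{array}
\right.
\end{equation}
Here $1<p\le2$. The control $f$ acts on a subdomain $\Omega_c\subseteq\Omega$, and it may be unbounded and change sign. With ${\bf n}$ the exterior normal, the initial and boundary conditions are
\begin{equation}\label{eq2}
u(0)=u_0\ge0,\quad v(0)=v_0\ge0\ \text{ in }\Omega,\qquad
\partial_{\bf n}u=\partial_{\bf n}v=0\ \text{ on }(0,T)\times\partial\Omega.
\end{equation}

For $p=1$ and $f\equiv0$, Cie\'slak, Lauren\c{c}ot and Morales-Rodrigo \cite{CLM} obtained global classical solutions in planar domains. The uncontrolled problem was studied for $p=2$ in \cite{GRR1} and for $1<p<2$ in \cite{GRR2}, and the controlled problem for $p=1$ in \cite{GMR}. The result which concerns us is due to Guill\'en-Gonz\'alez, Mallea-Zepeda and Villamizar-Roa \cite[Theorems 2.3 and 5.1]{GMV}: for $1<p\le2$, $f\in L^{2+}$ and nonnegative $(u_0,v_0)\in H^1\times W^{1+,2+}$, problem \eqref{eq1}--\eqref{eq2} has a unique global strong solution. From it they deduced the existence of optimal controls for a tracking functional, together with an optimality system. In three dimensions, weak solutions for $1<p\le5/3$ and a regularity criterion were recently obtained in \cite{GMRV}.

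The proof in \cite{GMV}, like that in \cite{GMR}, applies the Leray--Schauder theorem to a truncated system. It needs auxiliary spaces into which the solution spaces embed compactly, the complete continuity of a solution operator, bounds which are uniform along a homotopy, and a further energy estimate for uniqueness. The main difficulty in the bounds is that the natural energy contains $\nabla v$, whereas the control term involves $v$ itself. In \cite{GMR,GMV,GMRV} this is overcome by coupling the energy to a second differential inequality, for $(\int_\Omega v)^2$.

The purpose of this paper is to give a simpler proof of the same theorem. It rests on two observations.

First, at each fixed time, the terms $\nabla\cdot(u\nabla v)$, $u^2$ and $fv$ satisfy the three product estimates \eqref{prod}, which need only the H\"older and Sobolev inequalities. On a short time interval these make the problem a contraction in the very space in which the solution is sought. This replaces the compactness argument, the truncation, the homotopy and the uniqueness estimate. It also avoids the smoothing of $f$ and the passage to the limit which a local theory of classical solutions would require (see \cite[Remark 4]{GMR}). On a long interval the same three estimates give the bounds in the strong norms, so that no higher-order energy estimate for $u$ is needed.

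Second, the mean of $v$ needs no equation of its own. If the $v$-equation is tested by $v-\Delta v$, the only coupling term which survives is $\int_\Omega u^2v$. The dissipation absorbs it once $v$ is estimated in $L^\infty$; see \eqref{key}.

The remaining ingredients are not new. Contraction followed by continuation is a classical scheme; see \cite{CL} for maximal regularity spaces and \cite{HW} for chemotaxis. The cancellation between chemotaxis and production comes from \cite{GRR1,GRR2,GMV}. From \cite{GMV} we also keep the interpolation against the conserved mass and the test by powers of $u$, which here yields the sign of $u$ as well. The test function $v-\Delta v$ occurs in \cite{GMV} too, for uniqueness and for the linearized system. The only parabolic result that we quote is the $L^s$-regularity of the linear heat equation, which is also used there.

The paper is organized as follows. Section \ref{sec:2} contains the notation, the standard tools and the statements for $p=2$. Section \ref{sec:3} contains the whole proof of the main theorem. In Section \ref{sec:4} we recover optimal controls and the optimality system by the same method, and in Section \ref{sec:5} we treat $1<p<2$.

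\section{Preliminaries and main results}\label{sec:2}

Throughout, $\Omega\subset\mathbb R^2$ is a bounded domain of class $C^{2,1}$, and $q\in(2,\infty)$ is fixed. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and we set $\|y\|_{H^1}^2=\|y\|^2+\|\nabla y\|^2$, $y_\pm=\max\{\pm y,0\}$ and $Ay=y-\Delta y$. Controls are defined on $Q_c:=(0,T)\times\Omega_c$ and extended by zero to $Q$, so we omit the factor $1_{\Omega_c}$.

For $1<s<\infty$, let $W^{2,s}_{\bf n}=\{y\in W^{2,s}(\Omega):\partial_{\bf n}y=0\}$, and let $Z_s=(L^s(\Omega),W^{2,s}_{\bf n})_{1-1/s,s}$ be the usual space of initial values. For $s<3$ one has $Z_s=W^{2-2/s,s}(\Omega)$, while for $s\ge3$ it is continuously embedded in this space. In particular,
$$
Z_2=H^1(\Omega),\qquad Z_q\hookrightarrow W^{1,q}(\Omega)\hookrightarrow C(\overline\Omega).
$$
For a compact interval $I$ we set
$$
X_s(I)=L^s(I;W^{2,s}_{\bf n})\cap W^{1,s}(I;L^s(\Omega)).
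$$
This space embeds into $C(I;Z_s)$, and we give it the norm
$$
\|y\|_{X_s(I)}=\max_{t\in I}\|y(t)\|_{Z_s}+\|y\|_{L^s(I;W^{2,s})}+\|\partial_ty\|_{L^s(I\times\Omega)}.
$$
We also use the products
$$
X(I)=X_2(I)\times X_q(I),\qquad Y(I)=L^2(I\times\Omega)\times L^q(I\times\Omega),\qquad Z=Z_2\times Z_q,
$$
with the sum norms. We drop $I$ when $I=[0,T]$.

\begin{lemma}[{\cite[Theorem 10.22]{FN}}]\label{heat}
Let $1<s<\infty$. There is $M=M(s,\Omega,T)\ge1$ with the following property. If $I=[t_0,t_1]\subset[0,T]$, $g\in L^s(I\times\Omega)$ and $y_*\in Z_s$, then exactly one $y\in X_s(I)$ satisfies $\partial_ty-\Delta y=g$ and $y(t_0)=y_*$, and
$$
\|y\|_{X_s(I)}\le M\big(\|y_*\|_{Z_s}+\|g\|_{L^s(I\times\Omega)}\big).
$$
\end{lemma}

The constant for $[0,T]$ serves for every $I$: translate $t_0$ to $0$, extend $g$ by zero, and restrict the solution.

We need the planar inequalities of Ladyzhenskaya, Nash and Agmon: for $w\in H^1(\Omega)$ and $y\in W^{2,2}_{\bf n}$,
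\begin{equation}\label{GN}
\|w\|_{L^4}^2\le C\|w\|\,\|w\|_{H^1},\qquad
\|w\|^2\le C\|w\|_{L^1}\|w\|_{H^1},\qquad
\|y\|_{L^\infty}^2\le C\|y\|\,\|Ay\|.
\end{equation}
They are cases of the Gagliardo--Nirenberg inequality \cite{N}, the last one combined with the elliptic estimate $\|y\|_{H^2}\le C\|Ay\|$. Moreover, since $H^1\hookrightarrow L^r$ for all $r<\infty$ and $W^{1,q}\hookrightarrow L^\infty$, H\"older's inequality gives
\begin{equation}\label{prod}
\begin{aligned}
\|\nabla\cdot(w\nabla y)\|&\le\|\nabla w\|\,\|\nabla y\|_{L^\infty}+\|w\|_{L^{2q/(q-2)}}\|\Delta y\|_{L^q}\le C\|w\|_{H^1}\|y\|_{W^{2,q}},\\
\|wy\|_{L^q}&\le C\|w\|_{H^1}\|y\|_{H^1},\\
\|wy\|_{L^q}&\le C\|w\|_{L^q}\|y\|_{Z_q}.
\end{aligned}
\end{equation}

\begin{definition}
A strong solution of \eqref{eq1}--\eqref{eq2} is a pair $(u,v)\in X_2\times X_q$ of nonnegative functions which satisfies \eqref{eq1} a.e.\ in $Q$ and has initial value $(u_0,v_0)$. The boundary conditions are included in the spaces.
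\end{definition}

The main theorem is the following.

\begin{theorem}\label{main}
Let $p=2$ and $f\in L^q(Q_c)$, and let $u_0\in H^1(\Omega)$ and $v_0\in Z_q$ be nonnegative. Then \eqref{eq1}--\eqref{eq2} has exactly one strong solution, and
\begin{equation}\label{bound}
\|(u,v)\|_{X_2\times X_q}\le K\big(\Omega,q,T,\|u_0\|_{H^1},\|v_0\|_{Z_q},\|f\|_{L^q(Q_c)}\big),
\end{equation}
where $K$ is nondecreasing in the three norms.
\end{theorem}

\begin{remark}
For $q=2+\varepsilon$, the spaces $L^q$, $Z_q$ and $X_q$ are those denoted by $L^{2+}$, $W^{1+,2+}$ and $X_{2+}$ in \cite{GMV}. Thus Theorem \ref{main} contains \cite[Theorem 2.3]{GMV}. The exponent in the conclusion is the same as in the hypotheses.
\end{remark}

To state the control problem, let $\mathcal F\subset L^q(Q_c)$ be nonempty, closed and convex. Let $Q_d=(0,T)\times\Omega_d$ for a subdomain $\Omega_d\subseteq\Omega$, and let $u_d,v_d\in L^2(Q_d)$ and $\gamma_u,\gamma_v,\gamma_f\ge0$. One minimizes
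$$
J(u,v,f)=\frac{\gamma_u}2\int_{Q_d}|u-u_d|^2+\frac{\gamma_v}2\int_{Q_d}|v-v_d|^2+\frac{\gamma_f}q\int_{Q_c}|f|^q
$$
over the set $\mathcal S_{ad}\subset X\times L^q(Q_c)$ of triples in which $f\in\mathcal F$ and $(u,v)$ is the strong solution with control $f$. The next two statements correspond to \cite[Theorems 2.4--2.6 and Corollary 4.3]{GMV}. In both, $p=2$ and the initial data are as in Theorem \ref{main}.

\begin{theorem}[Global optimal solution]\label{opt}
If $\gamma_f>0$ or $\mathcal F$ is bounded, then $J$ attains its minimum on $\mathcal S_{ad}$.
\end{theorem}

\begin{theorem}[Lagrange multipliers]\label{lag}
Let $(u,v,f)$ be a local minimizer of $J$ on $\mathcal S_{ad}$. Then there is a pair $(\lambda,\eta)$, belonging to $X_2\times X_s$ for every $1<s<2$, such that
\begin{equation}\label{adj}
\left\{
\begin{array}{rcl}
-\partial_t\lambda-\Delta\lambda+\nabla v\cdot\nabla\lambda-2u\eta&=&\gamma_u(u-u_d)1_{\Omega_d},\\
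-\partial_t\eta-\Delta\eta-\nabla\cdot(u\nabla\lambda)-(f-1)\eta&=&\gamma_v(v-v_d)1_{\Omega_d},\\
\lambda(T)=\eta(T)&=&0,
\end{array}
\right.
\end{equation}
and
\begin{equation}\label{vi}
\int_{Q_c}\big(\gamma_f|f|^{q-2}f+v\eta\big)(\bar f-f)\ge0\qquad\text{for all }\bar f\in\mathcal F.
\end{equation}
\end{theorem}

\section{Existence and Uniqueness of Strong Solution}\label{sec:3}

With $z=(u,v)$ and $p=2$, system \eqref{eq1} reads
\begin{equation}\label{sys}
\partial_tz-\Delta z=N(z),\qquad N(u,v):=\big(\nabla\cdot(u\nabla v),\ u^2+(f-1)v\big).
\end{equation}
By a \emph{solution on $I$} we mean any $z\in X(I)$ which satisfies \eqref{sys}, with no condition on its sign. Let $M$ be the larger of the constants of Lemma \ref{heat} for $s=2$ and $s=q$.

\begin{lemma}\label{local}
For every $R>0$ there is $\delta>0$ with the following property. If $I=[t_0,t_1]\subset[0,T]$, $|I|\le\delta$ and $\|z_*\|_Z\le R/(2M)$, then there is exactly one solution $z$ on $I$ with $z(t_0)=z_*$ and $\|z\|_{X(I)}\le R$.
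\end{lemma}

\begin{proof}
Let $z=(u,v)$ and $\bar z=(\bar u,\bar v)$ lie in the closed ball $B_R$ of $X(I)$. The two components of $N(z)-N(\bar z)$ are
$$
\nabla\cdot\big((u-\bar u)\nabla v\big)+\nabla\cdot\big(\bar u\nabla(v-\bar v)\big)
\quad\text{and}\quad
(u+\bar u)(u-\bar u)+(f-1)(v-\bar v).
$$
By \eqref{prod} and H\"older's inequality in time,
\begin{equation}\label{lip}
\|N(z)-N(\bar z)\|_{Y(I)}\le C\Big(R|I|^{\frac12-\frac1q}+R|I|^{\frac1q}+\|f-1\|_{L^q(I\times\Omega)}\Big)\|z-\bar z\|_{X(I)},
\end{equation}
with $C=C(\Omega,q)$. Since $q>2$ and $|f-1|^q\in L^1(Q)$, there is $\delta>0$ such that this Lipschitz constant is at most $1/(2M)$ whenever $|I|\le\delta$.

Let $S(z)$ solve the heat equation with source $N(z)$ and initial value $z_*$. Lemma \ref{heat} and $N(0)=0$ give
$$
\|S(z)-S(\bar z)\|_{X(I)}\le\tfrac12\|z-\bar z\|_{X(I)},\qquad \|S(0)\|_{X(I)}\le R/2.
$$
Hence $S$ is a contraction of $B_R$ into itself, and it has exactly one fixed point there.
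\end{proof}

\begin{lemma}\label{apriori}
Under the hypotheses of Theorem \ref{main}, there is a constant $K$ as in \eqref{bound} such that, for any $\tau\in(0,T]$, every solution on $[0,\tau]$ with initial value $(u_0,v_0)$ is nonnegative and satisfies $\|(u,v)\|_{X([0,\tau])}\le K$.
\end{lemma}

\begin{proof}
The constants $C$ below depend only on $\Omega$, $q$, $T$ and upper bounds for the three norms in \eqref{bound}.

\medskip
\underline{Step 1:} Sign, mass and powers of $u$.
\smallskip

Let $k\ge2$ and $w=u_\pm^{k/2}$, with either sign. Testing the $u$-equation by $\pm ku_\pm^{k-1}$ gives
\begin{equation}\label{power}
\frac d{dt}\|w\|^2+\frac{4(k-1)}k\|\nabla w\|^2=-(k-1)\int_\Omega\nabla(w^2)\cdot\nabla v=(k-1)\int_\Omega w^2\Delta v.
\end{equation}
The chain rule applies because $\partial_tu$ is square integrable, $u\in C([0,\tau];L^r)$ for all $r<\infty$, and $u(t)\in H^2\subset L^\infty$ for a.e.\ $t$. Testing the $v$-equation by $-2v_-$ and using $u^2\ge0$, we also get
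$$
\frac d{dt}\|v_-\|^2+2\|\nabla v_-\|^2\le2\int_\Omega fv_-^2.
$$
So, both for $(w,c)=(u_\pm^{k/2},(k-1)\Delta v)$ and for $(w,c)=(v_-,2f)$, the first inequality in \eqref{GN} yields
$$
\frac d{dt}\|w\|^2+\|\nabla w\|^2\le\|c\|\,\|w\|_{L^4}^2\le\|w\|_{H^1}^2+C\|c\|^2\|w\|^2.
$$
In both cases $c\in L^2((0,\tau)\times\Omega)$, and therefore
\begin{equation}\label{exp}
\|w(t)\|^2\le\|w(0)\|^2\exp\Big(T+C\int_0^\tau\|c\|^2\Big),\qquad 0\le t\le\tau.
\end{equation}
Since $u_-(0)=v_-(0)=0$, it follows that $u,v\ge0$. Integration of the $u$-equation over $\Omega$ now gives $\|u(t)\|_{L^1}=\|u_0\|_{L^1}$.

\medskip
\underline{Step 2:} $\Delta v$ is bounded in $L^2((0,\tau)\times\Omega)$.
\smallskip

Set $E=\|u\|^2+\frac12\|v\|_{H^1}^2$. Test $\partial_tv+Av=u^2+fv$ by $Av=v-\Delta v$, and add \eqref{power} with $k=2$ and $w=u$. The terms $\int_\Omega u^2\Delta v$ cancel, so that
\begin{equation}\label{energy}
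E'+2\|\nabla u\|^2+\|Av\|^2=\int_\Omega u^2v+\int_\Omega fv\,Av.
\end{equation}
As $\|u\|_{L^1}\le C$, the last two inequalities in \eqref{GN} and Young's inequality give
\begin{equation}\label{key}
\begin{aligned}
\int_\Omega u^2v\le\|u\|^2\|v\|_{L^\infty}&\le C\|u\|_{H^1}\|v\|^{1/2}\|Av\|^{1/2}\\
&\le\|u\|_{H^1}^2+\tfrac14\|Av\|^2+C\|v\|^2.
\end{aligned}
\end{equation}
Also $\int_\Omega fv\,Av\le\frac14\|Av\|^2+C\|f\|_{L^q}^2\|v\|_{H^1}^2$, because $H^1\hookrightarrow L^{2q/(q-2)}$. Hence
$$
E'+\tfrac12\|Av\|^2\le C\big(1+\|f\|_{L^q}^2\big)E.
$$
Since $\|\Delta v\|\le\|Av\|$, Gronwall's lemma gives $\int_0^\tau\|\Delta v\|^2\le C$.

\medskip
\underline{Step 3:} $(u,v)$ is bounded in $X([0,\tau])$.
\smallskip

By Step 2 and \eqref{exp} with $k=2q$, we have $\|u(t)\|_{L^{2q}}\le C\|u_0\|_{L^{2q}}\le C$. Thus $u^2$ is bounded in $L^q((0,\tau)\times\Omega)$. For $0<t\le\tau$, Lemma \ref{heat} and \eqref{prod} then give
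\begin{align*}
\|v(t)\|_{Z_q}^q&\le\|v\|_{X_q([0,t])}^q\le C+C\int_0^t\|f-1\|_{L^q}^q\,\|v\|_{Z_q}^q,\\
\|u(t)\|_{H^1}^2&\le\|u\|_{X_2([0,t])}^2\le C+C\int_0^t\|v\|_{W^{2,q}}^2\,\|u\|_{H^1}^2.
\end{align*}
By Gronwall's lemma, the right side of the first line is bounded, and hence so is $\|v\|_{X_q([0,\tau])}$. In particular $\int_0^\tau\|v\|_{W^{2,q}}^2\le C$, and the second line bounds $\|u\|_{X_2([0,\tau])}$ in the same way.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Take $K$ from Lemma \ref{apriori}, enlarged so that $K>\|(u_0,v_0)\|_Z$. Take $\delta$ from Lemma \ref{local} with $R=2MK$, and fix a partition $0=t_0<\dots<t_n=T$ with steps at most $\delta$.

Lemma \ref{local} provides a solution on $[0,t_1]$ with initial value $(u_0,v_0)$. If it has been continued to $[0,t_j]$, with $j<n$, then $\|z(t_j)\|_Z\le K=R/(2M)$ by Lemma \ref{apriori}, and Lemma \ref{local} continues it to $[0,t_{j+1}]$. We thus reach $T$. By Lemma \ref{apriori}, the solution is nonnegative and satisfies \eqref{bound}.

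Any other solution with the same data also has norm at most $K\le R$. By Lemma \ref{local}, it coincides with this one on $[t_0,t_1]$, then on $[t_1,t_2]$, and so on.
\end{proof}

\section{The bilinear Optimal Control Problem}\label{sec:4}

Optimal controls are obtained by the direct method, as in \cite{GMV}. For the optimality system we differentiate the state with respect to the control, as in \cite{RY,GMRV}. The two linear systems involved, for which \cite{GMV} appeals again to the Leray--Schauder theorem, are solved by the contraction of Lemma \ref{local}.

\subsection{Proof of Theorem \ref{opt}}

\begin{proof}
By Theorem \ref{main}, $\mathcal S_{ad}$ is not empty. Let $(u_m,v_m,f_m)$ be a minimizing sequence. The hypothesis bounds $f_m$ in $L^q(Q_c)$, and \eqref{bound} then bounds $(u_m,v_m)$ in the reflexive space $X$. A subsequence converges weakly to some $(u,v,f)$, and $f\in\mathcal F$ because $\mathcal F$ is closed and convex.

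By the Aubin--Lions--Simon lemma \cite[Corollary 4]{S}, the embeddings $X_2\hookrightarrow C([0,T];L^4)$ and $X_q\hookrightarrow C(\overline Q)$ are compact. Hence $u_m\nabla v_m$, $u_m^2$ and $f_mv_m$ converge in distributions to $u\nabla v$, $u^2$ and $fv$, and the signs and initial values are preserved. So $(u,v,f)\in\mathcal S_{ad}$. It is a minimizer because $J$ is convex and continuous, hence weakly lower semicontinuous.
\end{proof}

\subsection{First-order necessary optimality conditions}

Fix $(u,v,f)\in\mathcal S_{ad}$, and let $\widehat X=\{\zeta\in X:\zeta(0)=0\}$. The linearization of \eqref{sys} at $(u,v)$ is the bounded operator $L:\widehat X\to Y$ given by
$$
L(U,V)=\big(\partial_tU-\Delta U-\nabla\cdot(U\nabla v+u\nabla V),\ \partial_tV-\Delta V-2uU-(f-1)V\big).
$$

\begin{lemma}\label{linear}
The operator $L$ is an isomorphism. Moreover, \eqref{adj} has a solution which belongs to $X_2\times X_s$ for every $1<s<2$.
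\end{lemma}

\begin{proof}
The equation $L\zeta=g$ and, after reversing time, system \eqref{adj} both have the form
$$
\partial_t\zeta-\Delta\zeta=B(t)\zeta+g,\qquad\zeta(0)=0,
$$
with $B(t)$ linear. Suppose that the norm of
$$
B:X_2(I)\times X_s(I)\to L^2(I\times\Omega)\times L^s(I\times\Omega)
$$
tends to zero with $|I|$, uniformly in $I$. Then, on all sufficiently short intervals and for any initial value, the map $S$ of Lemma \ref{local} with source $B\zeta+g$ is a contraction of the whole space. Finitely many steps give a unique solution in $X_2\times X_s$.

For $L$ we take $s=q$, and the required smallness follows from \eqref{prod} as in \eqref{lip}. So $L$ is bijective, and hence an isomorphism.

For \eqref{adj} we take $\max\{\frac43,\frac q{q-1}\}<s<2$. Then $Z_s\hookrightarrow L^r$ with $r=\frac s{2-s}$, and we have $r>2$ and $\frac1q+\frac1r<\frac1s$. The H\"older and Sobolev inequalities give
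\begin{align*}
\|\nabla v\cdot\nabla\lambda\|+\|u\eta\|&\le C\|v\|_{W^{2,q}}\|\lambda\|_{H^1}+C\|u\|_{H^1}\|\eta\|_{Z_s},\\
\|\nabla\cdot(u\nabla\lambda)\|_{L^s}+\|(f-1)\eta\|_{L^s}&\le C\|u\|_{H^1}\|\lambda\|_{H^2}+C\|f-1\|_{L^q}\|\eta\|_{Z_s}.
\end{align*}
Integrating in time, we see that the norm of $B$ is at most $C(|I|^{\frac12-\frac1q}+|I|^{\frac1s-\frac12})$, with $C$ independent of $I$. Finally, the spaces $X_s$ decrease as $s$ grows, so by uniqueness the solution does not depend on $s$.
\end{proof}

\subsection{Proof of Theorem \ref{lag}}

\begin{proof}
By \eqref{prod}, $N$ is a continuous quadratic polynomial of $(z,f)\in X\times L^q(Q_c)$ with values in $Y$, so it is of class $C^1$. Lemma \ref{linear}, the implicit function theorem and the uniqueness proved in Section \ref{sec:3} show that the state is a $C^1$ function of the control. Its derivative at $f$ in the direction $F$ is $(U,V)=L^{-1}(0,Fv)$.

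Take $F=\bar f-f$ with $\bar f\in\mathcal F$. Differentiating the cost along the admissible controls $f+\theta F$ at $\theta=0^+$, we obtain
\begin{equation}\label{der}
\int_{Q_d}\big(\gamma_u(u-u_d)U+\gamma_v(v-v_d)V\big)+\gamma_f\int_{Q_c}|f|^{q-2}fF\ge0.
\end{equation}
Let $(\lambda,\eta)$ be given by Lemma \ref{linear}. Multiply \eqref{adj} by $(U,V)$ and integrate by parts, which is allowed since $\lambda\in X_2$ and $\eta\in X_{q/(q-1)}$. This shows that the first integral in \eqref{der} equals
$$
\int_QL(U,V)\cdot(\lambda,\eta)=\int_{Q_c}Fv\eta,
$$
and \eqref{vi} follows.
\end{proof}

\section{The subquadratic production case, $1<p<2$}\label{sec:5}

Only the energy identity has to be adapted when $1<p<2$. The following result contains \cite[Theorem 5.1]{GMV}.

\begin{theorem}
Theorems \ref{main}, \ref{opt} and \ref{lag} remain true for $1<p<2$, under the same hypotheses on the data. The constant $K$ then depends also on $p$, and the term $2u\eta$ in \eqref{adj} is replaced by $pu^{p-1}\eta$.
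\end{theorem}

\begin{proof}
Replace $u^2$ by $|u|^p$ in \eqref{sys}. Since
$$
\big||u|^p-|\bar u|^p\big|\le2(1+|u|+|\bar u|)\,|u-\bar u|,
$$
estimate \eqref{lip} holds with $1+R$ in place of $R$, and Lemma \ref{local} follows. Steps 1 and 3 of Lemma \ref{apriori} use only that the production lies between $0$ and $1+u^2$.

For Step 2 we first check \eqref{power} with $k=p$ and $w=u^{p/2}$, knowing from Step 1 that $u\ge0$. Let $w_\varepsilon=(u+\varepsilon)^{p/2}$ with $\varepsilon>0$. Testing the $u$-equation by $p(u+\varepsilon)^{p-1}$ gives
$$
\|w_\varepsilon(t)\|^2-\|w_\varepsilon(0)\|^2+\frac{4(p-1)}p\int_0^t\|\nabla w_\varepsilon\|^2
=-p(p-1)\int_0^t\!\!\int_\Omega u(u+\varepsilon)^{p-2}\nabla u\cdot\nabla v.
$$
As $\varepsilon\downarrow0$, the right side converges by dominated convergence, because $u(u+\varepsilon)^{p-2}\le u^{p-1}$. On the left, $|\nabla w_\varepsilon|$ increases and stays bounded in $L^2$, so $w_\varepsilon\to w$ in $L^2(0,\tau;H^1)$. The limit is the integrated form of \eqref{power}.

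Divide this identity by $p-1$ and add the $v$-equation tested by $Av$. For $E=\frac1{p-1}\|w\|^2+\frac12\|v\|_{H^1}^2$ we get, in place of \eqref{energy},
$$
E'+\frac4p\|\nabla w\|^2+\|Av\|^2=\int_\Omega w^2v+\int_\Omega fv\,Av.
$$
Since $w\le1+u$, we have $\|w\|_{L^1}\le C$, so \eqref{key} holds with $w$ in place of $u$. As $4/p\ge2$ and $\|w\|^2\le E$, we obtain again $E'+\frac12\|Av\|^2\le C(1+\|f\|_{L^q}^2)E$. This completes Lemma \ref{apriori}, and Theorem \ref{main} follows as before.

In Section \ref{sec:4}, strong convergence of $u_m$ in $C([0,T];L^4)$ gives convergence of $u_m^p$. The map $u\mapsto|u|^p$ is of class $C^1$ from $L^{pq}(Q)$, and hence from $X_2$, to $L^q(Q)$, because the derivative of $|\cdot|^p$ is H\"older continuous with exponent $p-1$. The coefficient $2u$ in $L$ and in \eqref{adj} becomes $pu^{p-1}\le2(1+u)$, so the estimates of Lemma \ref{linear} hold with $1+\|u\|_{H^1}$ in place of $\|u\|_{H^1}$. The production enters that section nowhere else.
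\end{proof}

\begin{remark}
For $p>2$ the mass no longer bounds $\|u^{p/2}\|_{L^1}$, and the argument for \eqref{key} fails. That case, left open in \cite{GMV}, is not settled here.
\end{remark}

\end{document}
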